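# A Square Root Exact Penalty for Almost Every Convex Maximization over the Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function is to be maximized over the efficient set of a multiple objective program with a compact feasible set and continuous criteria. It is shown that, after almost every linear perturbation of the objective and of the criteria, the square root of Benson's function is an exact penalty, and the penalty method of Dauer and Fosnaugh converges in value at the rate $1/\lambda$. These exponents are sharp and do not depend on the number of variables or criteria. No error bound, smoothness, or convexity of the feasible set is assumed. Among $C^2$ objectives in two or more variables, only the convex ones have this property for all feasible sets and criteria. The perturbation of the objective cannot be omitted in general, even for a convex feasible set and generic linear criteria.

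**Key words:** Efficient set, exact penalty, generic property, convex maximization, multiple objective programming.

## 1. Introduction and Preliminaries

A decision maker with several criteria often wishes to maximize a further function $\varphi$ over the efficient set $E$, without first generating $E$. Dauer and Fosnaugh [1] proposed to maximize $\varphi-\lambda g$ over the feasible set $X$, where $g$ is Benson's measure of inefficiency [2]. For linear criteria and convex $\varphi$, they proved that this penalty is exact when $X$ is a polytope. For other compact convex sets exactness can fail. There they obtained convergence as $\lambda\to\infty$, without a rate, provided that $g$ is continuous. The purpose of this paper is to find what replaces their exactness theorem when $X$ is not a polytope.

Le Thi, Pham Dinh and Muu [3] extended exactness to general concave constraints on a polytope. Outside the polyhedral case, the usual route to a rate is an error bound for the distance to $E$. Such bounds have been derived from strong convexity [4] and from subanalyticity [5], and are characterized in [6]. Penalty methods for bilevel programs rest on similar growth conditions [7]. Genericity has been used to remove such assumptions for semialgebraic single-level problems [8] and for smooth bilevel problems with one upper-level variable [9]. It also gives uniqueness of the outcomes of weighted sums [10].

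The approach taken here uses no error bound and applies to every compact set. Section 2 shows how the efficient set moves when one linear function is added to all the criteria. Section 3 turns this into an estimate for linear objectives and gives a volume inequality which transfers it to convex objectives. The main theorem is proved in Section 4. Section 5 shows that neither the convexity of $\varphi$ nor its perturbation can be dropped. In Section 6 the same estimates are used to approximate the optimal value from a finite sample of alternatives.

Let $X\subset R^n$ be nonempty and compact, with diameter $\Delta$. Let $c:X\to R^k$ be continuous and let $e=(1,\dots,1)^T$. For $a,v\in R^n$ put
$$c^a(x)=c(x)+(a\cdot x)e,\qquad \varphi_v(x)=\varphi(x)+v\cdot x .$$

DEFINITION 1.1. A point $x\in X$ is *efficient* for $c^a$ if no $y\in X$ satisfies $c^a(y)\ge c^a(x)$ and $c^a(y)\ne c^a(x)$. The set of efficient points is $E_a$.

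The central problem and its penalized form are
$$(P)\qquad t^*=\sup\varphi_v(x)\quad\text{subject to}\quad x\in E_a,$$
$$(P\lambda)\qquad f(\lambda)=\sup\ \varphi_v(x)-\lambda g_a(x)\quad\text{subject to}\quad x\in X,$$
where Benson's function is
$$g_a(x)=\max\{e^T(c^a(y)-c^a(x)) : y\in X,\ c^a(y)\ge c^a(x)\}.$$
Since $g_a$ vanishes on $E_a$, it follows that $f(\lambda)\ge t^*$. Convex functions are understood to be finite on $R^n$, and "almost every" refers to Lebesgue measure.

## 2. Two Measurement Functions for Efficiency

Benson's function may be discontinuous. It is convenient to work with the smaller function (see [4])
$$q_a(x)=\max_{y\in X}\ \min_i\ \big(c^a_i(y)-c^a_i(x)\big).$$
It is jointly continuous in $(a,x)$ and satisfies $0\le kq_a\le g_a$. Its zero set $W_a$, the weakly efficient set, is compact and contains $E_a$.

PROPOSITION 2.1. *Let $d\in R^n$, $\tau>0$, $\varepsilon\ge0$ and $x\in X$.*

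*(a) If $y\in X$ and $c^{a+\tau d}(y)\ge c^{a+\tau d}(x)-\varepsilon e$, then $d\cdot y\ge d\cdot x-(q_a(x)+\varepsilon)/\tau$.*

*(b) Some $y\in E_{a+\tau d}$ satisfies $d\cdot y\ge d\cdot x-q_a(x)/\tau$.*

*Proof.* The hypothesis of (a) says that $c^a(y)-c^a(x)\ge(\tau d\cdot(x-y)-\varepsilon)e$. Hence $q_a(x)\ge\tau d\cdot(x-y)-\varepsilon$. For (b), let $y$ attain the maximum defining $g_{a+\tau d}(x)$. This point is efficient, and (a) applies with $\varepsilon=0$. □

Define
$$\sigma(a,d)=\max\{d\cdot x:x\in W_a\}.$$
This function is upper semicontinuous. Applying Proposition 2.1(b) to a maximizer gives the following.

COROLLARY 2.1. *For $\tau>0$,*
$$\sigma(a,d)\le\sup\{d\cdot y:y\in E_{a+\tau d}\}\le\sigma(a+\tau d,d).$$
*In particular, $\tau\mapsto\sigma(a+\tau d,d)$ is nondecreasing on $R$.*

## 3. Auxiliary Results

The first lemma treats linear objectives. Extracting an estimate from a monotone optimal value at almost every parameter is the idea of Struwe's monotonicity method [11]. Put
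$$K(a,d)=\sup_{\tau\neq0}\frac{|\sigma(a+\tau d,d)-\sigma(a,d)|}{|\tau|}.$$
By monotonicity it suffices to use rational $\tau$, so $K$ is a Borel function.

LEMMA 3.1. *(a) If $A$ is a cube of side $r$ and $\Lambda>0$, then*
$$\operatorname{vol}\{a\in A:K(a,d)>\Lambda\}\le 2\sqrt n\,\Delta|d|^2r^{n-1}/\Lambda .$$
*(b) If $M>0$ and $K(a,d)\le M^2/4$, then $\sigma(a,d)=\sup_{y\in E_a}d\cdot y$, and*
$$d\cdot x\le\sigma(a,d)+M\sqrt{q_a(x)}\quad\text{for all }x\in X.$$

*Proof.* (a) Assume $d\ne0$. The nondecreasing function $s\mapsto\sigma(a+sd,d)$ has total increase at most $\Delta|d|$. Every $s$ with $K(a+sd,d)>\Lambda$ lies in an open interval over which the increase exceeds $\Lambda$ times the length. A compact set of such $s$ is covered by two finite families of disjoint intervals of this kind, so its measure is at most $2\Delta|d|/\Lambda$.

Thus each line parallel to $d$ meets the set in question in length at most $2\Delta|d|^2/\Lambda$. The projection of $A$ along $d$ has measure at most $\sqrt n\,r^{n-1}$, and Fubini's theorem gives (a).

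(b) Corollary 2.1 gives $\sup_{E_a}d\cdot y\ge\sigma(a-\tau d,d)\ge\sigma(a,d)-M^2\tau/4$. Let $\tau\to0$. Next, Proposition 2.1(b) gives
$$d\cdot x\le\sigma(a+\tau d,d)+q_a(x)/\tau\le\sigma(a,d)+M^2\tau/4+q_a(x)/\tau .$$
Take the infimum over $\tau>0$. □

For nonlinear $\varphi$, the relevant vector $d$ is a subgradient at the solution. It therefore depends on $a$, and Lemma 3.1 does not apply directly. The next lemma shows that this dependence cannot concentrate $d$ on a small set. It is a variant of the superadditivity of the Monge–Ampère measure [12], and a similar mechanism underlies $L^1$ stability for Hamilton–Jacobi equations [13].

LEMMA 3.2. *Let $F$ and $\varphi$ be convex and let $V$ be compact. Then the compact set*
$$S(V)=\{v+p:\ v\in V,\ x\in\partial F(v),\ p\in\partial\varphi(x)\}$$
*satisfies $\operatorname{vol}S(V)\ge\operatorname{vol}V$.*

*Proof.* Suppose first that both functions are smooth and $F$ is strictly convex, so that $S(v)=v+\nabla\varphi(\nabla F(v))$. For $v\ne v'$ put $x=\nabla F(v)$ and $x'=\nabla F(v')$. Then
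$$(S(v)-S(v'))\cdot(x-x')=(v-v')\cdot(x-x')+(\nabla\varphi(x)-\nabla\varphi(x'))\cdot(x-x')>0,$$
so $S$ is injective. Its Jacobian is $\det(I+\nabla^2\varphi\,\nabla^2F)$. This is at least 1, because a product of two positive semidefinite matrices has nonnegative eigenvalues. The change of variables formula gives the inequality.

In general, approximate $F$ and $\varphi$ locally uniformly by smooth strictly convex functions, and let $S_j$ be the corresponding maps. By the convergence of subdifferentials [14, Theorem 24.5], every neighborhood of $S(V)$ contains $S_j(V)$ for large $j$. The inequality follows. □

## 4. Main Results

THEOREM 4.1. *Let $X$ be compact, $c$ continuous and $\varphi$ convex. For almost every $(a,v)$ there are constants $M,\gamma>0$ and a point $x^*$ in the closure of $E_a$ such that $\varphi_v(x^*)=t^*$ and*
$$\varphi_v(x)+\gamma|x-x^*|^2\le t^*+M\sqrt{q_a(x)}\quad\text{for all }x\in X. \tag{4.1}$$

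*Moreover, let $A$ and $V$ be cubes, let $r$ be the side of $A$, and put $V_\varphi=V+\partial\varphi(X)$ and $R=\max\{|d|:d\in V_\varphi\}$. For each $M>0$, the proportion of pairs in $A\times V$ for which $\max_X(\varphi_v-M\sqrt{q_a})\ne t^*$ is at most*
$$\frac{8\sqrt n\,\Delta R^2}{rM^2}\cdot\frac{\operatorname{vol}V_\varphi}{\operatorname{vol}V}. \tag{4.2}$$

*Proof.* For given $a$ and $M$, define the convex function
$$F(v)=\max_{x\in X}\ \varphi_v(x)-M\sqrt{q_a(x)} .$$
Clearly $F(v)\ge t^*$, and every maximizer belongs to $\partial F(v)$. Call $(a,v)$ *$M$-regular* if there are a maximizer $x^*$ and a vector $d\in v+\partial\varphi(x^*)$ with $K(a,d)\le M^2/4$. The set of these pairs is a projection of a Borel set, so it and its sections are Lebesgue measurable.

Suppose that $(a,v)$ is $M$-regular. The subgradient inequality and Lemma 3.1(b), applied to $x^*$, show that for all $y\in X$,
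$$\varphi_v(y)\ge\varphi_v(x^*)+d\cdot(y-x^*)\ge F(v)+d\cdot y-\sigma(a,d). \tag{4.3}$$
Taking the supremum over $E_a$ gives $t^*\ge F(v)$. Hence $F(v)=t^*$.

Now fix $a$. Let $V'\subset V$ be a compact set of points $v$ at which $F$ is differentiable and $(a,v)$ is not $M$-regular. At such a point $\partial F(v)$ consists of the unique maximizer. Therefore
$$S(V')\subset\{d\in V_\varphi:K(a,d)>M^2/4\}.$$
A convex function is differentiable almost everywhere. Hence Lemma 3.2 yields
$$\operatorname{vol}\{v\in V:(a,v)\text{ is not }M\text{-regular}\}\le\operatorname{vol}\{d\in V_\varphi:K(a,d)>M^2/4\}.$$
Integrate over $a\in A$, exchange the order of integration on the right, and apply Lemma 3.1(a). This bounds the proportion of pairs which are not $M$-regular by (4.2). In particular, almost every pair is $M$-regular for some integer $M$.

By Alexandrov's theorem [15, Section 6.4], a convex function has a second order expansion almost everywhere. Also, $F$ is globally Lipschitz. Thus, for each $a$ and each integer $M$, almost every $v$ admits $\gamma>0$ with
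$$F(v+h)\le F(v)+x^*\cdot h+|h|^2/(4\gamma)\quad\text{for all }h,$$
where $x^*=\nabla F(v)$. The pairs $(a,v)$ having this property form an $F_\sigma$ set, so by Fubini's theorem it holds for almost every pair. The left side is at least $\varphi_v(x)-M\sqrt{q_a(x)}+h\cdot x$. Taking $h=2\gamma(x-x^*)$ gives (4.1) at almost every $M$-regular pair.

Finally, (4.1) forces every maximizing sequence of $(P)$ to converge to $x^*$. Hence $x^*$ lies in the closure of $E_a$ and $\varphi_v(x^*)=t^*$. □

COROLLARY 4.1. *Whenever (4.1) holds,*
$$0\le f(\lambda)-t^*\le\frac{M^2}{4k\lambda}\quad\text{for all }\lambda>0 .$$
*If $x_\lambda$ solves $(P\lambda)$ to within $1/\lambda$, then*
$$g_a(x_\lambda)=O(\lambda^{-2}),\qquad |\varphi_v(x_\lambda)-t^*|=O(\lambda^{-1}),\qquad |x_\lambda-x^*|=O(\lambda^{-1/2}).$$

*Proof.* The first assertion follows from $M\sqrt q-\lambda kq\le M^2/(4k\lambda)$. For the second, put $g=g_a(x_\lambda)$. Combining $\varphi_v(x_\lambda)-\lambda g\ge t^*-1/\lambda$ with (4.1) gives
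$$\gamma|x_\lambda-x^*|^2+\lambda g\le M\sqrt g+1/\lambda .$$
Hence $\lambda\sqrt g\le M+1$, and the other two estimates follow. □

In the setting of [1], the result takes the following form.

COROLLARY 4.2. *Let $X$ be compact and convex, let $c(x)=Cx$ and $a=0$, and let $\varphi$ be convex. For almost every $(C,v)$ and all sufficiently large $M$, the function $\varphi_v-M\sqrt{g_0}$ is convex on $X$ and has supremum $t^*$. All of its maximizing sequences, and those of $(P)$, converge to one point. Moreover, $f(\lambda)-t^*=O(1/\lambda)$.*

*Proof.* The linear map $(C,a)\mapsto C+ea^T$ is surjective. Hence Theorem 4.1 and Fubini's theorem give (4.1) for almost every $(C,v)$. The function $g_0$ is nonnegative and concave [1, Propositions 2.1 and 2.3], so its square root is concave. The rest follows from $q_0\le g_0$ and Corollary 4.1. □

Part of the conclusion survives when $\varphi$ is not perturbed.

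PROPOSITION 4.1. *Let $v=0$.*

*(a) If $\varphi$ is the maximum of finitely many affine functions, then for almost every $a$ there is $M$ with $\varphi\le t^*+M\sqrt{q_a}$ on $X$.*

*(b) For almost every $a$, $f(\lambda)\to t^*$ for every convex $\varphi$.*

*Proof.* For (a), apply Lemma 3.1 to each of the finitely many gradients. For (b), discard one null set so that $K(a,d)<\infty$ for all rational $d$. Then approximate $\varphi$ uniformly on $X$ by maxima of affine functions with rational gradients, and argue as in (a) and Corollary 4.1. □

The exponents in the penalty and in the rate for $f$ cannot be improved. This is seen by placing Example 4.1 of [1] in general position.

EXAMPLE 4.1. Let $X$ be the unit ball, let $C$ have rank $k<n$, and let $\varphi=0$ and $a=0$. Let $v=C^Tw+z$, where $w>0$, $Cz=0$ and $z\ne0$. These pairs $(C,v)$ form an open set. Efficient points lie in the row space of $C$, so $t^*=|C^Tw|$ and $x^*=C^Tw/t^*$. The point $x=\sqrt{1-s^2}\,x^*+sz/|z|$ satisfies
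$$v\cdot x\ge t^*+s|z|-t^*s^2,\qquad g_0(x)\le t^*s^2/\min_iw_i .$$
Thus $g_0^{\,\theta}$ is not an exact penalty for any $\theta>1/2$, and $f(\lambda)-t^*$ is at least a positive multiple of $1/\lambda$ for large $\lambda$.

*Remark 4.1.* The proof of Theorem 4.1 uses only the continuity of $q_a$, the inclusion $E_a\subset W_a$ and Proposition 2.1(b). It therefore applies to optimistic bilevel programs with a convex upper-level function to be maximized. Let $X=Y\times Z$ be compact, and let the follower maximize a continuous scalar function $c^a(y,\cdot)$ over $Z$. Take $q_a$ to be the follower's optimality gap and $E_a=W_a$ its zero set. Proposition 2.1(b) follows by keeping $y$ fixed and reoptimizing, so (4.1) holds for almost every $(a,v)$.

## 5. The Role of the Hypotheses

The first result of this section is a converse to Theorem 4.1. Its feasible set is not convex.

THEOREM 5.1. *Let $n\ge2$, let $\varphi\in C^2(R^n)$ be nonconvex, and let $\psi(\lambda)\to0$ as $\lambda\to\infty$. There are a compact set $X$, continuous criteria with $k=2n+2$, and a set of pairs $(a,v)$ of positive measure for which $f(\lambda)-t^*\ge\psi(\lambda)$ for arbitrarily large $\lambda$.*

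*Proof.* After a rigid motion and the addition of an affine function, assume that $\varphi(0)=0$, $\nabla\varphi(0)=(0,\dots,0,1)$ and $\partial_1^2\varphi(0)=-2\beta<0$. Let $H$ be the leading block of order $n-1$ of $\nabla^2\varphi(0)$. Put
$$s(y)=-\tfrac12y^THy-\tfrac\beta2|y|^2,\qquad \Gamma=\{(y,s(y)):|y|\le\eta\}.$$
Then $\partial_1^2s=\beta$ and $\varphi(y,s(y))=-\frac\beta2|y|^2+o(|y|^2)$. Take $\eta$ small, and then $v$ small. The function $\varphi_v$ attains its maximum $m_v$ on $\Gamma$ at some $y_v$ with $|y_v|<\eta/2$. Hence $\varphi_v(y,s(y))\ge m_v-O(|y-y_v|^2)$. Also $\partial_n\varphi_v\ge1/2$ near $\Gamma$.

Put $r(y)=(1,0,\dots,0,\partial_1s(y))$, and restrict $a$ to a small ball on which $|a\cdot r(y)|\le1$. To $|y|\le\eta/2$, a small $\rho>0$ and $b\in[-1,1]$ associate the three points
$$m=(y,\ s(y)+\beta\rho^2/4),\qquad m\pm\rho r(y).$$
The midpoint lies $\beta\rho^2/4$ above $\Gamma$, and the endpoints lie the same distance below it. Give all three the label $\pi=(y,\rho,\rho b)\in R^{n+1}$, and put $\ell(m)=0$ and $\ell(m\pm\rho r)=\mp\rho b$. On $\Gamma$ put $\pi=(y,0,0)$ and $\ell=0$. The largest value of $\ell(x)+a\cdot x$ among the points with label $\pi$ is
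$$a\cdot m+|\rho\,a\cdot r(y)-\rho b| .$$
This is a Lipschitz function of $\pi$ in the sup norm, with a constant $\Lambda>0$ independent of $a$.

Choose $\rho_j\downarrow0$, then $\lambda_j\ge j$ with $\psi(\lambda_j)\le\beta\rho_j^2/16$, and then $\varepsilon_j=\rho_j^2/(j\lambda_j)$. For each $j$ take finitely many triples with $\rho=\rho_j$, whose parameters $(y,b)$ are $\varepsilon_j$-dense and whose points are all distinct. Let $X$ consist of $\Gamma$ and these triples. The triples accumulate only on $\Gamma$, so $X$ is compact and $\ell$ and $\pi$ are continuous on $X$. The criteria are $\ell\pm2\Lambda\pi_i$ for $1\le i\le n+1$.

For almost every $a$, one has $a\cdot r(y)\neq b$ for all the chosen triples. Each midpoint is then dominated by one of its endpoints, and so $t^*\le m_v$.

Let $m$ be a midpoint, and put $\delta=\rho|a\cdot r(y)-b|$. If $c^a(x)\ge c^a(m)$, then
$$2\Lambda|\pi(x)-\pi(m)|_\infty\le\ell(x)+a\cdot(x-m)\le\delta+\Lambda|\pi(x)-\pi(m)|_\infty .$$
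The middle term is therefore at most $2\delta$, which gives $g_a(m)\le2k\delta$. At stage $j$, choose $(y,b)$ within $\varepsilon_j$ of $(y_v,a\cdot r(y_v))$. Then $g_a(m)=O(\varepsilon_j)$ and $\varphi_v(m)\ge m_v+\beta\rho_j^2/8-O(\varepsilon_j^2)$. Hence $f(\lambda_j)-t^*\ge\beta\rho_j^2/16$ for large $j$. □

Proposition 4.1 suggests that the perturbation $v$ might be unnecessary for every convex $\varphi$. This is false, even in the setting of [1] and with every entry of $C$ perturbed.

THEOREM 5.2. *There exist $k$, a compact convex set $X\subset R^{k+2}$, a convex function $\varphi$, and a set of $k\times(k+2)$ matrices $C$ of positive measure such that, with $c(x)=Cx$ and $a=v=0$,*
$$\liminf_{\lambda\to\infty}\ \frac{\lambda\,(f(\lambda)-t^*)}{\exp((\log\lambda)^{1/3})}>0 .$$

The proof starts from a function which increases faster than linearly from every point of a set of positive area, each point having its own direction. The idea is related to Nikodym's linearly accessible sets [16].

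LEMMA 5.1. *There are a compact set $Z\subset[0,1]^2$ of area at least $2/3$ and functions $T,\theta$ on $Z$, with $|\theta|\le1$, having the following properties. Let $b,b'\in Z$ be sufficiently close, and write $b-b'=(t,\theta(b')t+s)$.*

*(a) $|\theta(b)-\theta(b')|\le|b-b'|^{0.09}$ and $|T(b)-T(b')|\le|b-b'|^{0.89}$.*

*(b) If $t>0$ and $|s|\le t^{1.12}$, then $T(b)-T(b')\ge t\exp((\log1/t)^{2/5})$.*

*Proof.* For $l\ge1$ put $\alpha_l=4^{-l^2}$ and $\delta_l=8^{-l}\alpha_l^{10}$. Starting from $\theta_0=0$, define
$$p_l(b)=b_2-\theta_{l-1}(b)b_1,\qquad \chi_l=(-1)^{\lfloor p_l/\alpha_l^{10}\rfloor},\qquad\theta_l=\theta_{l-1}+\chi_l\alpha_l .$$
Let $\theta=\lim\theta_l$ and
$$T=\sum_{l\ge1}1.01^l\,\alpha_l^{-1}\operatorname{dist}(p_l,2\alpha_l^{10}\mathbb Z).$$
The $l$th term lies between $0$ and $1.01^l\alpha_l^9$. As a function of $p_l$ it has slope $\chi_l1.01^l/\alpha_l$. Also $\alpha_l/2\le\chi_l(\theta-\theta_{l-1})\le3\alpha_l/2$.

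Let $Z$ be the set of $b\in[0,1]^2$ with $\operatorname{dist}(p_l(b),\alpha_l^{10}\mathbb Z)\ge\delta_l$ for all $l$. It is closed, since each $\theta_{l-1}$ is locally constant where the earlier conditions hold. There are at most $2^{l-1}$ values of $\theta_{l-1}$, so the $l$th condition removes area at most $4^{-l}$. Thus $Z$ has area at least $2/3$.

(a) Put $\rho=|b-b'|$ and choose $l$ with $\delta_{l+1}\le2\rho<\delta_l$. By induction, $\chi_i(b)=\chi_i(b')$ for $i\le l$. Therefore $|\theta(b)-\theta(b')|\le3\alpha_{l+1}$ and
$$|T(b)-T(b')|\le\sum_{i\le l+1}1.01^i\,\frac{2\rho}{\alpha_i}+\sum_{i\ge l+2}1.01^i\alpha_i^9 .$$
Since $\alpha_{l+1}$ and $\alpha_{l+2}$ equal $\rho^{1/10+o(1)}$, and $1.01^l=\rho^{o(1)}$, (a) follows.

(b) Choose $l$ with $\delta_{l+1}/(2\alpha_{l+1})\le t<\delta_l/(2\alpha_l)$. Then $\alpha_{l+1}=t^{1/9+o(1)}$, so $|s|\le\alpha_{l+1}t/4$. If $i\le l+1$ and $\theta_{i-1}(b)=\theta_{i-1}(b')$, then
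$$\alpha_it/4\le\chi_i(b')\big(p_i(b)-p_i(b')\big)\le2\alpha_it .$$
For $i\le l$ the right side is less than $\delta_i$. By induction, $p_i(b)$ and $p_i(b')$ lie between the same consecutive multiples of $\alpha_i^{10}$ for all $i\le l$.

Thus the $i$th term of $T$ gains at least $1.01^it/4$ for $i\le l$. The next term loses at most $2\cdot1.01^{l+1}t$, and all later terms together lose at most $t$. The net gain is at least $1.01^lt$ for large $l$. Since $l$ is of order $\sqrt{\log1/t}$, (b) follows. □

*Proof of Theorem 5.2.* The function $T$ will bound the optimal value from above. The difficulty is to arrange this for an open set of orientations of the criteria. For this purpose $Z$ is lifted to a higher dimension by a very flat map, in the manner of Whitney's example [17].

*Step 1. Lifting the set.* Let $N$ be a large integer. Put $\kappa=N^2$, $k=\kappa+1$, and
$$\rho_j=N^{-j},\qquad\mu_j=\rho_j^{0.15},\qquad\varepsilon_j=\rho_j^{0.02}.$$
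Constants below may depend on $N$. For every $j\ge1$, delete from $Z$ the points at distance less than $\rho_j/(100j^2)$ from the lines of the square grid of mesh $\rho_j$. Positive area remains. Then replace $Z$ by its part in one very small grid square, still of positive area. The diameter of $Z$ is the last parameter to be chosen.

Let $\iota_j(b)\in R^\kappa$ be the unit coordinate vector indexing the position of the level $j$ square of $b$ within its level $j-1$ square. Let $s_j(b)$ be the abscissa of the left side of the latter square, minus $\rho_{j-1}$. Thus $\rho_{j-1}\le b_1-s_j(b)\le2\rho_{j-1}$. Let $T_j(b)$ be the value of $T$ at a fixed point of $Z$ in the level $j$ square of $b$, with $T_0=0$. Define
$$w_b^j(t)=\sum_{i\le j}\mu_i(t-s_i(b))\iota_i(b),\qquad \zeta(b)=\sum_i\mu_i\iota_i(b),$$
$$u(b)=(w_b^\infty(b_1),\,b),\qquad D(b)=(\zeta(b),1,\theta(b)).$$
For large $N$, $|w_b^\infty(b_1)|\le1$, $|\zeta|\le1/2$ and $1\le|D|\le2$. On $R^\kappa\times R^2$ define the affine function
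$$\ell_b(w,t,y)=\sum_j\Big[\varepsilon_j\iota_j(b)\cdot(w-w_b^{j-1}(t))+(T_j(b)-T_{j-1}(b))(t-s_j(b))\Big].$$
Its gradient is
$$P(b)=\Big(\sum_j\varepsilon_j\iota_j(b),\ \ T(b)-\sum_{i<j}\mu_i\varepsilon_j\,\iota_i(b)\cdot\iota_j(b),\ \ 0\Big).$$

Suppose that $b\ne b'$ are first separated at level $m$. Then $m$ is large and $\rho_m/(100m^2)\le|b-b'|\le2\rho_{m-1}$. The following three estimates hold:
$$\big|w_b^\infty(b_1)-w_{b'}^\infty(b_1')-(b_1-b_1')\zeta(b')\big|\le|b-b'|^{1.14}, \tag{5.1}$$
$$\ell_b(u(b))-\ell_{b'}(u(b))\ge\rho_m^{1.17}, \tag{5.2}$$
$$T(b)-T(b')-D(b')\cdot(P(b)-P(b'))\ge|D(b)-D(b')|^2. \tag{5.3}$$

To prove them, put $\nu=\mu_m\rho_{m-1}$. For $i\ge m$, both $|b_1-s_i(b)|$ and $|b_1-s_i(b')|$ are at most $2\rho_{m-1}$. Hence, for $j\ge m$ including $j=\infty$, both $w_b^j(b_1)$ and $w_{b'}^j(b_1)$ lie within $5\nu$ of $w_b^\infty(b_1)$. This gives (5.1).

In (5.2) the terms with $j<m$ cancel. Since $\iota_m(b)\perp\i$-type coordinates differ, that is, since $\iota_m(b)\cdot\iota_m(b')=0$, the parts of the $m$th terms containing $\varepsilon_m$ differ by at least
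$$\varepsilon_m\Big(\nu-2\sum_{i>m}\mu_i\rho_{i-1}\Big).$$
The corresponding parts of the later terms contribute at most $10\nu\sum_{j>m}\varepsilon_j$ in absolute value. The parts containing $T$ contribute $O(\rho_m^{1.89})$, by Lemma 5.1(a). The total is at least $\varepsilon_m\nu/2\ge\rho_m^{1.17}$.

Using primes for quantities belonging to $b'$, the left side of (5.3) equals
$$\sum_{i<j}\mu_i\varepsilon_j(\iota_i\cdot\iota_j-\iota_i'\cdot\iota_j')-\sum_{i,j}\mu_i\varepsilon_j\,\iota_i'\cdot(\iota_j-\iota_j').$$
All terms with $i<m$ or $j<m$ cancel. The term $i=j=m$ equals $\mu_m\varepsilon_m=\rho_m^{0.17}$, and for large $N$ the others total at most half of this. The right side of (5.3) is $O(\rho_m^{0.18})$, which proves the estimate.

*Step 2. The data.* Fix a simplex in $R^\kappa$ whose interior contains the ball of radius 2. Consider matrices with rows
$$\beta_i\,(w^i,\ y_0+Bw^i,\ 1),\qquad1\le i\le k.$$
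Here the $\beta_i$ are near 1, the $w^i$ are near the vertices of the simplex, $B$ is a $2\times\kappa$ matrix with $\|B\|<1/2$, and $y_0\in R^2$. These parameters are smooth coordinates on an open set of $k\times(k+2)$ matrices. Let $\Sigma$ be the convex hull of the points $(w^i,y_0+Bw^i)$.

Retain the matrices for which $u(b)\in\Sigma$ for some $b\in Z$. This means that $y_0=b-Bw_b^\infty(b_1)$. By (5.1), the right side is a bi-Lipschitz function of $b$. Hence the retained matrices have positive measure. Fix a closed ball $U$ containing every such $\Sigma$ and all points within distance 1 of $u(Z)$.

Let $G$ be the convex $C^1$ function which vanishes for $t\le0$, has
$$G'(t)=t\exp((\log1/t)^{1/3})\quad\text{for }0<t\le t_0,$$
and has constant derivative thereafter. With $\hat D=D/|D|$ and $\omega_b(z)=|z|-\hat D(b)\cdot z$, define the convex $C^1$ functions
$$H_b(z)=G(\hat D(b)\cdot z)+\eta\,\omega_b(z)^{3/2},\qquad h_b(u)=\ell_b(u)+H_b(u-u(b)).$$
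The constant $\eta>0$ is small in terms of $U$, and $t_0$ is chosen below. Put
$$X=\operatorname{conv}\{(\nabla h_b(u),\ h_b(u)-u\cdot\nabla h_b(u)):b\in Z,\ u\in U\},$$
$$\varphi(\xi,\xi_0)=\max_{b\in Z}\ T(b)+D(b)\cdot(\xi-P(b)).$$
The set $X$ is compact and $\varphi$ is convex. Since $\varphi$ ignores its last coordinate, that coordinate will be omitted.

By (5.3) and the inequality $p\cdot\xi\le|p|^2+|\xi|^2/4$,
$$0\le\varphi(P(b)+\xi)-T(b)-D(b)\cdot\xi\le|\xi|^2/4. \tag{5.4}$$
Write $\omega=\omega_b(z)$. For $z\ne0$ one has $\hat D\cdot\nabla\omega=-\omega/|z|$ and $|\nabla\omega|^2=2\omega/|z|$. Therefore, with $u=u(b)+z\in U$, small $\eta$ and $G'\le1$, (5.4) gives
$$\varphi(\nabla h_b(u))\le T(b)+3G'(|z|)-\eta\,\omega^{3/2}/|z|. \tag{5.5}$$

*Step 3. If $u(b)\in\Sigma$, then $t^*\le T(b)$.* Since $X$ is convex, every efficient point maximizes $(u,1)\cdot x$ over $X$ for some $u\in\Sigma$. It is then a convex combination of maximizing generators. Each of these has the form $(\nabla h_{b'}(u),\cdot)$, because a convex $C^1$ function has only one tangent at $u$. It therefore suffices to show that
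$$\varphi(\nabla h_{b'}(u))\le T(b)\quad\text{for all }b'\in Z,\ u\in\Sigma .$$

Put $z=u-u(b')$ and $\omega=\omega_{b'}(z)$. The linear map $\Pi(w,y)=y-Bw$ is constant on $\Sigma$. Let $Jy=y-y_1B\zeta(b')$, so that $\|J-I\|\le1/4$. By (5.1),
$$b-b'=J^{-1}\Pi z+O(|b-b'|^{1.14}),\qquad J^{-1}\Pi D(b')=(1,\theta(b')). \tag{5.6}$$
In particular $|b-b'|\le5|z|$. If $z=0$, then $b=b'$ and (5.4) applies. Otherwise fix $c_0>0$, small in terms of $U$, and distinguish two cases.

Suppose that $\omega\ge c_0|z|^{5/4}$. The negative term in (5.5) is then at least $\eta c_0^{3/2}|z|^{7/8}$ in size. For small $t_0$, the term $3G'(|z|)$ is at most half of this. So is $T(b')-T(b)\le|b-b'|^{0.89}$, once the diameter of $Z$ is small. The claim follows.

Suppose that $\omega<c_0|z|^{5/4}$. Then $\big|z-|z|\hat D(b')\big|\le\sqrt{2c_0}\,|z|^{9/8}$. By (5.6), $b-b'=(t,\theta(b')t+s)$ with $t\ge|z|/4$ and $s=O(t^{9/8})$. Since $t$ is at most the diameter of $Z$, it follows that $|s|\le t^{1.12}$. Lemma 5.1(b) now gives
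$$T(b)-T(b')\ge t\exp((\log1/t)^{2/5})\ge3G'(4t)\ge3G'(|z|),$$
and the claim again follows from (5.5).

*Step 4. Nearly efficient points.* Since $H_{b'}(z)=O(|z|^{3/2})$, (5.2) shows that $h_{b'}(u(b))\le h_b(u(b))$ for all $b'$. Hence the maximum of $(u(b),1)\cdot x$ over $X$ is $h_b(u(b))$.

Let $x_r$ be the generator determined by $b$ and $u=u(b)+r\hat D(b)$, for small $r>0$. Its leading coordinates are $P(b)+G'(r)\hat D(b)$. By (5.4), $\varphi(x_r)\ge T(b)+G'(r)$. It falls short of the maximum of $(u(b),1)\cdot x$ by $rG'(r)-G(r)\le rG'(r)$.

The point $u(b)$ lies in the relative interior of $\Sigma$. Thus $(u(b),1)$ is a combination of the rows of $C$ with coefficients at least some $m_0\in(0,1)$, and so $g_0(x_r)\le rG'(r)/m_0$. Taking $r=m_0/(2\lambda)$ gives, for large $\lambda$,
$$f(\lambda)-t^*\ge\tfrac12G'(r)\ge\frac{m_0}{4\lambda}\exp((\log\lambda)^{1/3}).\qquad\square$$

*Remark 5.1.* For these matrices $\sqrt{g_0}$ is not an exact penalty, although by Corollary 4.2 it is exact for almost every $(C,v)$. The number of criteria in the construction is very large. The least $k$ for which the phenomenon occurs is not determined here.

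## 6. Numerical Techniques

In this section $\varphi$ is convex and $(a,v)$ is an $M$-regular pair, as defined in the proof of Theorem 4.1. Almost every pair is $M$-regular for some $M$. Approximate Pareto sets [18] describe the efficient set only through its outcomes. The next theorem shows that they also determine $t^*$, although $\varphi$ need not be a function of the outcomes.

THEOREM 6.1. *Let $\varepsilon>0$, and let $Y\subset X$ satisfy $q_a\le\varepsilon$ on $Y$. Suppose that for each $x\in X$ some $y\in Y$ satisfies $c^a(y)\ge c^a(x)-\varepsilon e$. Then*
$$\big|\sup_Y\varphi_v-t^*\big|\le M\sqrt\varepsilon .$$
*If $X$ is convex and $c$ is linear, it suffices that such a $y$ exist in the convex hull of $Y$.*

*Proof.* The upper bound follows from $F(v)=t^*$. For the lower bound, let $d$ be as in (4.3) and put $\tau=2\sqrt\varepsilon/M$. Let $x\in W_{a-\tau d}$ attain $\sigma(a-\tau d,d)$, and choose $y$ for this $x$. Apply Proposition 2.1(a) with $a-\tau d$ in place of $a$. This gives
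$$d\cdot y\ge\sigma(a-\tau d,d)-\varepsilon/\tau\ge\sigma(a,d)-M^2\tau/4-\varepsilon/\tau=\sigma(a,d)-M\sqrt\varepsilon .$$
If $y$ is a convex combination of points of $Y$, one of those points satisfies the same inequality. Now apply (4.3). □

For convex $X$ and linear criteria, a suitable set $Y$ is obtained by convex programming. The construction adapts Dudley's method of polytopal approximation [19]. Write $c^a(x)=Cx$ and let $\Omega$ be the unit simplex of weights. For $r\in R^k$, let $y_r$ solve
$$(D_r)\qquad\max_{y\in X}\ \min_{w\in\Omega}\ w^T(Cy-r)+\tfrac12|w|^2 .$$

COROLLARY 6.1. *Let $X$ be convex, $c$ linear and $0<h\le1$. Let $r$ range over the points of $h\mathbb Z^{k-1}\times\{0\}$ within distance $\sqrt k\,h$ of $\{z-z_ke:z\in CX+\Omega\}$. These are $O(h^{1-k})$ points. Each $y_r$ is weakly efficient, and*
$$\big|\max_r\varphi_v(y_r)-t^*\big|\le\tfrac12M\sqrt k\,h .$$

*Proof.* By the minimax theorem, $(D_r)$ has a saddle point $(y_r,w_r)$. Thus $y_r$ maximizes $w_r^TCy$ over $X$, and so it is weakly efficient. Also
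$$(w-w_r)^T(Cy_r-r+w_r)\ge0\quad\text{for all }w\in\Omega .$$
Given $x\in X$ and $w\in\Omega$, choose a grid point $r=Cx+w+z+\beta e$ with $|z|\le\sqrt k\,h$. Since $(w-w_r)^Te=0$,
$$w^TC(y_r-x)\ge(w-w_r)^TC(y_r-x)\ge|w-w_r|^2+(w-w_r)^Tz\ge-kh^2/4 .$$
A second application of the minimax theorem gives a convex combination $y$ of the points $y_r$ with $Cy\ge Cx-(kh^2/4)e$. Theorem 6.1 completes the proof. □

*Remark 6.1.* For almost every such problem, $t^*$ is therefore found to within $\delta$ by solving $O(\delta^{1-k})$ convex programs and evaluating $\varphi_v$ at their solutions. The implied constant depends on the problem through $M$. The ratio of volumes in (4.2) equals 1 for linear $\varphi$, but it may be exponential in $n$ otherwise. No polynomial bound in $n$ is claimed for general convex $\varphi$.

## References

1. Dauer, J. P. and Fosnaugh, T. A. (1995), Optimization over the Efficient Set, *Journal of Global Optimization* **7**, 261–277.
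2. Benson, H. P. (1984), Optimization over the Efficient Set, *Journal of Mathematical Analysis and Applications* **98**, 562–580.
3. Le Thi, H. A., Pham Dinh, T., and Muu, L. D. (1999), Exact Penalty in D.C. Programming, *Vietnam Journal of Mathematics* **27**, 169–178.
4. Tanabe, H., Fukuda, E. H., and Yamashita, N. (2020), New Merit Functions for Multiobjective Optimization and Their Properties, arXiv:2010.09333.
5. Chen, L., Xiao, Q., Fukuda, E. H., Chen, X., Yuan, K., and Chen, T. (2025), Efficient First-Order Optimization on the Pareto Set for Multi-Objective Learning under Preference Guidance, arXiv:2504.02854.
6. Han, Y. (2026), Directional Derivatives and Error Bounds of Merit Functions in Vector Optimization, arXiv:2607.18781.
7. Shen, H. and Chen, T. (2023), On Penalty-Based Bilevel Gradient Descent Method, *Proceedings of the 40th International Conference on Machine Learning*.
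8. Drusvyatskiy, D., Ioffe, A. D., and Lewis, A. S. (2016), Generic Minimizing Behavior in Semialgebraic Optimization, *SIAM Journal on Optimization* **26**, 513–534.
9. Ke, R., Yao, W., Ye, J. J., and Zhang, J. (2022), Generic Property of the Partial Calmness Condition for Bilevel Programming Problems, *SIAM Journal on Optimization* **32**, 604–634.
10. Klemenc, J. and Scagliotti, A. (2026), Trade-Off Invariance for Weighted Scalarizations in Multi-Objective Optimization, arXiv:2606.24493.
11. Struwe, M. (1988), The Existence of Surfaces of Constant Mean Curvature with Free Boundaries, *Acta Mathematica* **160**, 19–64.
12. Rauch, J. and Taylor, B. A. (1977), The Dirichlet Problem for the Multidimensional Monge–Ampère Equation, *Rocky Mountain Journal of Mathematics* **7**, 345–364.
13. Lin, C.-T. and Tadmor, E. (2001), $L^1$-Stability and Error Estimates for Approximate Hamilton–Jacobi Solutions, *Numerische Mathematik* **87**, 701–735.
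14. Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press, Princeton, New Jersey.
15. Evans, L. C. and Gariepy, R. F. (1992), *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, Florida.
16. Nikodym, O. (1927), Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles, *Fundamenta Mathematicae* **10**, 116–168.
17. Whitney, H. (1935), A Function Not Constant on a Connected Set of Critical Points, *Duke Mathematical Journal* **1**, 514–517.
18. Papadimitriou, C. H. and Yannakakis, M. (2000), On the Approximability of Trade-Offs and Optimal Access of Web Sources, *Proceedings of the 41st Symposium on Foundations of Computer Science*, 86–92.
19. Dudley, R. M. (1974), Metric Entropy of Some Classes of Sets with Differentiable Boundaries, *Journal of Approximation Theory* **10**, 227–236.
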